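\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{\bf The optimal modulus of continuity in time for value functions of
recursive stochastic differential games\thanks{2020 \emph{Mathematics Subject
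Classification.} Primary: 49N70; Secondary: 49L25, 35B65.
\emph{Key words and phrases.} Backward stochastic differential equation;
Hamilton--Jacobi--Bellman--Isaacs equation; stochastic differential game;
time regularity; viscosity solution.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum stochastic differential games whose payoff solves a backward
stochastic differential equation with a generator that is monotonic and of polynomial
growth in $y$ and Lipschitz in $z$. The data are Lipschitz in the state, and the noise is
controlled and may degenerate. Suppose the diffusion coefficient has a concave modulus of
continuity $\omega_1$ in time, and the drift and the generator have a concave modulus
$\omega_2$. We prove that, locally and before the terminal time, the lower and upper value
functions have the time modulus
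\[
h+\big(h\,\omega_1(h)\big)^{1/2}+\big(h^2\omega_2(h)\big)^{1/3}.
\]
Our main result is that this modulus is optimal in every state dimension $n\ge21$, even
almost everywhere. If $\omega_1$ or $\omega_2$ is not Lipschitz, then any smaller order fails,
for the lower value of some game, on all but an arbitrarily small part of the unit space-time
cube. Hence Lipschitz moduli are necessary and sufficient for all lower values to be locally
Lipschitz in time, to have a measure as time derivative, or just to be differentiable in time
almost everywhere. The examples use degenerate noise, and the Isaacs condition is not imposed.
\end{abstract}

\section{Introduction}

Evans and Souganidis \cite{ES} identified the value functions of deterministic zero-sum
differential games as viscosity solutions of Isaacs equations. For data that are Lipschitz in the
state, these functions are locally Lipschitz in time, however rough the continuous time
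dependence of the data may be. Fleming and Souganidis \cite{FS} developed the theory of
stochastic differential games (SDGs), and Buckdahn and Li \cite{BL} extended it to payoffs
given by backward stochastic differential equations (BSDEs). In the presence of noise, the
dynamic programming principle gives only $\frac12$-H\"older continuity in time. That does
not say whether the time derivative in the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation
exists anywhere.

More is known under additional structure. Uniformly nondegenerate Bellman equations have
strong solutions even when the coefficients are only measurable in time \cite{DKL}; for
recent time derivative estimates for an autonomous equation related to games, see \cite{LY}.
For degenerate control problems, Buckdahn, Cannarsa and Quincampoix \cite{BCQ} and
Buckdahn, Huang and Li \cite{BHL} obtained Lipschitz continuity before the terminal time by
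changing the time of the Brownian motion. Wang and Xing \cite[Proposition 4.1]{WX} carried
this method over to nonanticipative strategies, and so to games, for generators that are
either Lipschitz, or monotonic in $y$ and independent of $z$. All three results assume that
the coefficients are Lipschitz in time. In view of the deterministic and the nondegenerate
cases, one may suspect that this assumption serves only the method.

In this paper we show that for games it is necessary, and we determine exactly what is true
without it. Let $\omega_1$ be the time modulus of the diffusion coefficient and $\omega_2$ that of
the drift and the generator, both concave, and set
\begin{equation}\label{Gamma}
\Gamma(h):=\max\Big\{\big(h\,\omega_1(h)\big)^{1/2},\ \big(h^2\omega_2(h)\big)^{1/3}\Big\}.
\end{equation}
Under the standing hypotheses of \cite{WX}, Theorem \ref{upper} bounds the time increments
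of the lower value function $W$, locally in $x$, by a multiple of $h/\sqrt{T-t}+\Gamma(h)$.
Theorem \ref{main}, the main result, is the converse. Suppose one of the two moduli is not
Lipschitz, and let $\varpi=o(\Gamma)$ be positive and nondecreasing. Then in each dimension
$n\ge21$ there is a game with these moduli for which
\[
\limsup_{h\downarrow0}\frac{|W(t+h,x)-W(t,x)|}{\varpi(h)}=\infty
\]
on a subset of the unit space-time cube of measure as close to one as we wish.

Thus $\gamma$-H\"older coefficients give the exponent $(1+\gamma)/2$ and no better. If the
diffusion coefficient does not depend on time, the exponent is $(2+\gamma)/3$. A running
payoff that is log-Lipschitz in time, with autonomous dynamics, can already make $W$
nondifferentiable in time on a set of positive measure. The HJBI equation then does not hold
almost everywhere in the pointwise sense. To our knowledge, neither the modulus
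\eqref{Gamma} nor this failure was known.

The upper bound is a localized form of the time change of \cite{BCQ,BHL,WX}. Absorbing a
delay $h$ within a window of length $\ell$ costs
$h/\sqrt\ell+\omega_1(h)\sqrt\ell+\omega_2(h)\ell$, and we optimize $\ell$. The difficulty is
to attain this bound. Since $\ell$ is much larger than $h$, the effect of coefficients that
oscillate with period $h$ has to add up coherently over many periods. We produce such a
resonance from three ingredients.

First, if a martingale diffuses tangentially to the level sets of a quadratic form $\theta$, then
$\theta$ moves along it without noise, as in the stochastic representations of curvature flows
\cite{BCaQ,ST}. This gives a clock, and pulses depending on $t-\theta(x)$ travel with it.
Second, to sustain the pulses the Hamiltonian must know the position at a scale that
Lipschitz dependence on $x$ cannot resolve. We encode the position in the Hessian of $W$
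itself. For this we use the octonion cubic form of Nadirashvili and Vl\u{a}du\c{t} \cite{NV2},
and their idea of building an operator from the Hessians of a prescribed function \cite{NV1}.
Third, large Hessians are created on most of the volume by oscillating in some variables
while a saddle is kept in the others, a device used for linear equations by Le, Sun and Tran
\cite{LST}. We prove every property of these ingredients that we use.

The paper is arranged as follows. Section \ref{s2} fixes the setting. Section \ref{s3} proves the
upper bound. In Section \ref{s4} we prove its optimality and deduce the necessary and
sufficient condition for differentiability in time. Section \ref{s5} contains three examples, and
Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

We work on the Wiener space $\Omega=C_0([0,T];\R^d)$, with coordinate Brownian motion $B$
and augmented filtration $(\mathcal F_s)$. We use the following notation.

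\begin{itemize}
\item $\mathbb U$ and $\mathbb V$ are compact metric spaces. $\mathcal U_t$ and $\mathcal V_t$
are the sets of progressively measurable processes on $[t,T]$ with values in them.
\item $\mathbb S^n$ is the space of symmetric matrices, identified with quadratic forms, and
$A:X=\Tr(AX)$. For a subspace $S$, $\|X\|_S:=\max\{|X[e,e]|:e\in S,\ |e|=1\}$.
\item $\lambda_+(X)$ is the positive part of the largest eigenvalue of $X$, and
$\ind(X):=\min\{\lambda_+(X),\lambda_+(-X)\}$ measures how indefinite $X$ is.
\item A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$; we allow $\omega\equiv0$. A modulus is subadditive, and
\begin{equation}\label{concave}
\omega(h)\min\{1,s/h\}\le\omega(s),\qquad s\ge0,\ h>0.
\end{equation}
\end{itemize}

For $(u,v)\in\mathcal U_t\times\mathcal V_t$, the state and the payoff are given by
\begin{equation}\label{system}
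\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dB_s,& X_t&=x,\\
dY_s&=-g(s,X_s,Y_s,Z_s,u_s,v_s)\,ds+Z_s\,dB_s,& Y_T&=\Phi(X_T),
\end{aligned}\right.
\end{equation}
and $J(t,x;u,v):=Y_t$. The first two hypotheses are those of \cite{WX}.

\begin{hypo}\label{H1}
The functions $b$ and $\sigma$ are continuous in $(t,u,v)$, uniformly in $x$, and uniformly
Lipschitz in $x$.
\end{hypo}

\begin{hypo}\label{H2}
The function $\Phi$ is Lipschitz. The generator $g$ is continuous in $(t,y,u,v)$, uniformly in
$(x,z)$, and uniformly Lipschitz in $(x,z)$. There are $C>0$ and $p\ge1$ such that, with the
other arguments fixed,
\[
(y-y')\big(g(y)-g(y')\big)\le C|y-y'|^2,\qquad |g(y)-g(0)|\le C(1+|y|^p).
\]
\end{hypo}

\begin{hypo}\label{H3}
There are moduli $\omega_1,\omega_2$ and $C>0$ such that, for $h=|t-s|$ and with the other
arguments fixed,
\begin{align*}
|\sigma(t)-\sigma(s)|&\le C(1+|x|)\big(h+\omega_1(h)\big),\\
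|b(t)-b(s)|+|g(t)-g(s)|&\le C(1+|x|+|y|^p)\big(h+\omega_2(h)\big).
\end{align*}
\end{hypo}

\begin{definition}
A map $\beta:\mathcal U_t\to\mathcal V_t$ is a \emph{nonanticipative strategy} if, whenever two
controls agree almost everywhere up to a stopping time, so do their images. Let $\mathcal B_t$
be the set of such maps. The \emph{lower value function} is
\[
W(t,x):=\essinf_{\beta\in\mathcal B_t}\ \esssup_{u\in\mathcal U_t}J(t,x;u,\beta(u)).
\]
\end{definition}

The upper value function is obtained by giving the strategies to the maximizing player. The two
cases are symmetric, so we discuss only $W$. We use the following known facts.

\begin{prop}\label{known}
Suppose Hypotheses \ref{H1} and \ref{H2} hold.
\begin{enumerate}
\item[(i)] \emph{(\cite{Par,BDHPS})} System \eqref{system} has a unique solution. For
$q\ge2$, the quantity
$E[\sup_s|X_s|^q+\sup_s|Y_s|^q+\int_t^T|Z_s|^2ds\,|\,\mathcal F_t]$ is bounded, uniformly in
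$(t,u,v)$ and locally uniformly in $x$. If $(\tilde Y,\tilde Z)$ is the square integrable solution
of a BSDE whose generator $G(s,y,z)$ is monotonic in $y$ and Lipschitz in $z$, then
\[
|\tilde Y_t-Y_t|^2\le C\,E\Big[|\tilde Y_T-Y_T|^2+
\Big(\int_t^T|G(s,Y_s,Z_s)-g(s,X_s,Y_s,Z_s,u_s,v_s)|\,ds\Big)^2\Big|\,\mathcal F_t\Big],
\]
where $C$ depends only on $T$ and on the monotonicity and Lipschitz constants of $G$.
\item[(ii)] \emph{(\cite{BL}; \cite[Lemma 3.1, Propositions 3.1 and 3.2]{WX})} $W$ is
deterministic and continuous.
\item[(iii)] \emph{(\cite{BL})} If $g$ does not depend on $(y,z)$, then $W$ is the only
continuous viscosity solution of at most linear growth of
\begin{equation}\label{HJBI}
\partial_tW+\sup_{u\in\mathbb U}\inf_{v\in\mathbb V}
\Big\{\tfrac12\sigma\sigma^T:D^2W+\langle b,DW\rangle+g\Big\}=0,\qquad W(T,\cdot)=\Phi .
\end{equation}
\end{enumerate}
\end{prop}

\section{Time regularity of the value function}\label{s3}

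\begin{theorem}\label{upper}
Suppose Hypotheses \ref{H1}--\ref{H3} hold, and let $\Gamma$ be given by \eqref{Gamma}. For
every $K>0$ there is $C_K$ such that
\[
|W(t+h,x)-W(t,x)|\le C_K\Big(\frac h{\sqrt{T-t}}+\Gamma(h)\Big),
\qquad 0\le t<t+h\le T,\quad |x|\le K.
\]
\end{theorem}

\begin{proof}
By continuity we may assume $t>0$. In Steps 1 and 2, fix $\ell$ with $2h\le\ell\le T-t$.

\textbf{Step 1.} We move the initial time from $t+h$ to $t$. Let $\tau$ be the increasing
bijection of $[0,T]$ that is affine on $[0,t]$ and on $[t,t+\ell]$, sends $t$ to $t+h$, and is the
identity on $[t+\ell,T]$. On $(t,t+\ell)$ we have $\dot\tau=1-h/\ell\in[\frac12,1]$ and
$|\tau(s)-s|\le h$.

The process $\tilde B_s=\int_0^s\dot\tau(r)^{-1/2}dB_{\tau(r)}$ is a Brownian motion with
augmented filtration $(\mathcal F_{\tau(s)})$. Since $\dot\tau$ is a step function, $B\mapsto\tilde B$
is a measure-preserving homeomorphism of $\Omega$. Composition with $\tau$ is a bijection from
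the controls on $[t+h,T]$ for $B$ onto the controls on $[t,T]$ for $\tilde B$, and
$S\mapsto\tau^{-1}(S)$ is a bijection of the corresponding stopping times. Hence nonanticipative
strategies also correspond bijectively.

If $(X,Y,Z)$ solves \eqref{system} from $(t+h,x)$, then $(X_\tau,Y_\tau,\sqrt{\dot\tau}Z_\tau)$
solves the system from $(t,x)$ driven by $\tilde B$, with coefficients
\[
\tilde b=\dot\tau\,b(\tau(s),\cdot),\qquad
\tilde\sigma=\sqrt{\dot\tau}\,\sigma(\tau(s),\cdot),\qquad
\tilde g=\dot\tau\,g\big(\tau(s),x,y,z/\sqrt{\dot\tau},u,v\big).
\]
As $W(t+h,x)$ is deterministic, it equals the lower value at $(t,x)$ of the game with data
$(\tilde b,\tilde\sigma,\tilde g,\Phi)$ driven by $B$.

\textbf{Step 2.} Run the original and the modified system from $(t,x)$ with the same controls,
and call the solutions $(X,Y,Z)$ and $(\tilde X,\tilde Y,\tilde Z)$. The coefficients agree after
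$t+\ell$. On $(t,t+\ell)$, since $h\le Th/\ell$, the hypotheses give
\begin{align*}
|\tilde\sigma-\sigma|&\le C(1+|x|)\big(h/\ell+\omega_1(h)\big),\qquad
|\tilde b-b|\le C(1+|x|)\big(h/\ell+\omega_2(h)\big),\\
|\tilde g-g|&\le C(1+|x|+|y|^p)\big(h/\ell+\omega_2(h)\big)+C|z|\,h/\ell .
\end{align*}
Put $\mathcal E(\ell):=h/\sqrt\ell+\omega_1(h)\sqrt\ell+\omega_2(h)\ell$. The
Burkholder--Davis--Gundy and Gronwall inequalities yield
$E[\sup_s|\tilde X_s-X_s|^2|\mathcal F_t]\le C_K\mathcal E(\ell)^2$. Now apply Proposition
\ref{known}(i) with $G(s,y,z)=\tilde g(s,\tilde X_s,y,z,u_s,v_s)$, and note that
\[
\frac h\ell\int_t^{t+\ell}|Z_s|\,ds\le\frac h{\sqrt\ell}\Big(\int_t^T|Z_s|^2ds\Big)^{1/2}.
\]
We get $|\tilde Y_t-Y_t|\le C_K\mathcal E(\ell)$ for all controls. By Step 1,
\begin{equation}\label{window}
|W(t+h,x)-W(t,x)|\le C_K\,\mathcal E(\ell).
\end{equation}

\textbf{Step 3.} Let $\ell_0:=\min\{T-t,\ h/\omega_1(h),\ (h/\omega_2(h))^{2/3}\}$, with
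$h/0=\infty$. Then
\[
h/\sqrt{\ell_0}=\max\big\{h/\sqrt{T-t},\ \Gamma(h)\big\},\qquad
\mathcal E(\ell_0)\le3h/\sqrt{\ell_0}.
\]
If $\ell_0\ge2h$, we conclude by \eqref{window}. Otherwise $\sqrt h\le\sqrt2\,h/\sqrt{\ell_0}$, and
it suffices to bound the increment by $C_K\sqrt h$. When $T-t\ge2h$, this is \eqref{window} with
$\ell=2h$. When $T-t<2h$, it follows from $|W(s,x)-\Phi(x)|\le C_K\sqrt{T-s}$, which is obtained
by taking conditional expectations in the BSDE.
\end{proof}

\section{Optimality of the modulus}\label{s4}

\begin{theorem}\label{main}
Let $\omega_1,\omega_2$ be moduli with $(\omega_1(h)+\omega_2(h))/h\to\infty$ as $h\downarrow0$.
Let $\varpi:(0,1]\to(0,\infty)$ be nondecreasing with $\varpi(h)/\Gamma(h)\to0$ as $h\downarrow0$.
Let $\eta\in(0,1)$, $n\ge21$ and $T=1$. Then there is a game satisfying Hypotheses
\ref{H1}--\ref{H3} with the following properties.
\begin{enumerate}
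\item[(i)] $b=0$, $\sigma=\sigma(t,u,v)$ and $g=g_\infty(t,x)+c(t,u)$. The function $g_\infty$ is
bounded, Lipschitz and $C^1$, the function $\Phi$ is Lipschitz and $C^\infty$, and
\begin{equation}\label{moduli}
|\sigma(t,u,v)-\sigma(s,u,v)|\le2\omega_1(|t-s|),\qquad |c(t,u)-c(s,u)|\le\omega_2(|t-s|).
\end{equation}
\item[(ii)] For all $(t,x)$ in a subset of $(0,1)^{n+1}$ of Lebesgue measure at least $1-\eta$,
\[
\limsup_{h\downarrow0}\frac{|W(t+h,x)-W(t,x)|}{\varpi(h)}=\infty .
\]
\end{enumerate}
\end{theorem}

We take $n=21$; higher dimensions follow by adding idle state variables. We construct $W$ first
and the game afterwards. Subsection \ref{s41} gives a criterion for prescribed values of a
Hamiltonian to come from a game. Subsection \ref{s42} describes the building block, and
Subsection \ref{s43} checks the criterion for the Hessians that will occur. Subsection \ref{s44}
assembles $W$.

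\subsection{Games with prescribed values of the Hamiltonian}\label{s41}

A \emph{triple} is an element $(t,X,f)$ of $[0,1]\times\mathbb S^n\times\R$. It expresses the
requirement that at time $t$ the Hamiltonian take the value $f$ on the Hessian $X$.

\begin{definition}
An ordered pair of triples $(t,X,f)$, $(t',X',f')$ is \emph{compatible} if, with
$\bar\omega_i:=\omega_i(|t-t'|)$,
\begin{equation}\label{comp}
f-\mu f'\le6\lambda_+(X-\mu X')+6\lambda_+\big(X-\mu(1+\bar\omega_1)X'\big)+\mu\bar\omega_2
\qquad\text{for all }\mu>0.
\end{equation}
\end{definition}

The following condition is symmetric in the two triples, and implies compatibility in both orders:
\begin{equation}\label{sep}
|f-\mu f'|\le\ind(X-\mu X')\qquad\text{for all }\mu>0.
\end{equation}

\begin{lemma}\label{realize}
Let $\mathcal J$ be a nonempty set of triples in which every ordered pair is compatible. Then
there are compact metric spaces $\mathbb U,\mathbb V$ and continuous functions
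$\sigma(t,u,v)\in\R^{n\times2n}$ and $c(t,u)$ satisfying \eqref{moduli}, such that
\[
F(t,X):=\sup_{u\in\mathbb U}\inf_{v\in\mathbb V}\big\{\tfrac12\sigma\sigma^T(t,u,v):X+c(t,u)\big\}
\]
satisfies $F(t,X)=f$ for every $(t,X,f)\in\mathcal J$.
\end{lemma}

\begin{proof}
Let $\mathbb A=\{A\in\mathbb S^n:A\ge0,\ \Tr A\le6\}$, so that
$\max_{A\in\mathbb A}A:X=6\lambda_+(X)$, and put $\mathbb V=\mathbb A\times\mathbb A$. For two
triples of $\mathcal J$, consider the following affine functions of $(A_0,A_1)\in\mathbb V$:
\begin{equation}\label{two}
(A_0+A_1):X-f,\qquad f'+\bar\omega_2-\big(A_0+(1+\bar\omega_1)A_1\big):X'.
\end{equation}
By \eqref{comp}, every convex combination of them with positive weights has a nonnegative
maximum. By continuity the same holds when one weight is zero. The minimax theorem now gives
a point of $\mathbb V$ at which both functions are nonnegative. In particular, the compact
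convex set $S(X,f):=\{(A_0,A_1)\in\mathbb V:(A_0+A_1):X\ge f\}$ is not empty.

The nonempty compact convex subsets of $\mathbb V$ form a compact space in the Hausdorff
metric. Let $\mathbb U$ be the closure of $\{(t,S(X,f)):(t,X,f)\in\mathcal J\}$ in the product
of $[0,1]$ with this space. For $u=(s,S)\in\mathbb U$ and $v\in\mathbb V$, let $(A_0,A_1)$ be the
point of $S$ nearest to $v$. It depends continuously on $(u,v)$, and it runs through $S$ as $v$
varies. Define
\[
\sigma(t,u,v)=\sqrt2\,\Big[A_0^{1/2},\ \sqrt{1+\omega_1(|t-s|)}\,A_1^{1/2}\Big],\qquad
c(t,u)=-\omega_2(|t-s|).
\]
Subadditivity of the moduli gives \eqref{moduli}, and
\[
F(t,X)=\max_{(s,S)\in\mathbb U}\ \min_{(A_0,A_1)\in S}
\Big\{\big(A_0+(1+\omega_1(|t-s|))A_1\big):X-\omega_2(|t-s|)\Big\}.
\]
Let $(t',X',f')\in\mathcal J$. The choice $u=(t',S(X',f'))$ shows that $F(t',X')\ge f'$. For any
$u=(t,S(X,f))$ with $(t,X,f)\in\mathcal J$, the point found for \eqref{two} shows that the inner
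minimum is at most $f'$. Such $u$ are dense in $\mathbb U$, so $F(t',X')\le f'$.
\end{proof}

\subsection{The building block}\label{s42}

Let $\mathbb O=\R^8$ be the octonions, with $1,i,j$ among the standard basis vectors and
$\mathbb C=\operatorname{span}(1,i)$. We need only the identities $|ab|=|a||b|$ and
$\langle ab,c\rangle=\langle b,\bar ac\rangle$. For $a=(a^1,a^2,a^3)\in\mathbb O^3=\R^{24}$, set
\[
P(a)=\langle a^1a^2,a^3\rangle,\qquad M(a)=D^2P(a).
\]
The map $M$ is linear. We regard $\operatorname{span}(1,i,j)$ as a subspace of the first factor
of $\mathbb O^3$, and take its orthogonal complement as the state space $\R^{21}$. The
restriction of $M(a)$ to $\R^{21}$ is also written $M(a)$. For $a\in\operatorname{span}(1,i,j)$ put
$Q_a(x)=\frac12M(a)[x,x]=\langle ax^2,x^3\rangle$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{size}
|P(a)|\le\frac{|a|^3}{3\sqrt3},\qquad\|M(a)\|\le2|a|,\qquad|Q_a(x)|\le\tfrac12|a||x|^2 .
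\end{equation}
Split $\R^{21}=\cY\oplus\cZ$ orthogonally, where $\cY=\{(0,w,\bar w):w\in\mathbb C\}$ is a plane.
In this section $g$ does not depend on the BSDE variables, so we may write $x=y+z$ for this
decomposition. Cubes and lattices refer to orthonormal coordinates adapted to it.

\begin{lemma}\label{cubic}
Let $X\in\mathbb S^{21}$.
\begin{enumerate}
\item[(i)] If $a\in\mathbb O^3$ and $S$ is a subspace of $\cZ$ of codimension at most $2$ in $\cZ$,
then $\ind(X)\ge|a|/\sqrt3-\|X-M(a)\|_S$.
\item[(ii)] If $a\in\mathbb C$, then $\ind(X)\ge|a|-\|X-M(a)\|_\cY$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a\ne0$, and suppose first that $|a^1|\ge|a|/\sqrt3$. For $e=(0,e^2,e^3)$ we have
$M(a)[e,e]=2\langle a^1e^2,e^3\rangle$. This equals $\pm|a^1||e|^2$ on the two
$8$-dimensional subspaces $e^3=\pm a^1e^2/|a^1|$. Each of them meets $S$ nontrivially, because
$S$ has codimension at most $3+2+2=7$ in $\mathbb O^3$. If $a^2$ or $a^3$ is the largest
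component, argue in the same way with $2\langle e^1a^2,e^3\rangle$ or
$2\langle e^2,\overline{e^1}a^3\rangle$.

(ii) For $e=(0,w,\bar w)$ we have $M(a)[e,e]=2\operatorname{Re}(aw^2)$ and $|e|^2=2|w|^2$.
\end{proof}

Since $D^2P(\xi)=M(\xi)$, part (i) says that the position $\xi$ can be recovered from the Hessian
of $P$, even if the plane $\cY$ and two more directions are discarded. We next cut $P$ off.
Fix $R>1$ and smooth functions $\rho,\rho_0,\rho_2:[0,\infty)\to[0,1]$, all equal to $1$ on
$[0,1]$, such that
\begin{itemize}
\item $-\rho\le s\rho'\le0$, and $1\le s\rho(s)\le2$ for $s\ge1$ (mollify $\max\{1,s/2\}$ and take
the reciprocal);
\item $\rho_0=0$ on $[2,\infty)$ and $|\rho_0'|\le2$;
\item $\rho_2=0$ on $[R,\infty)$ and $|s\rho_2'|\le1/500$, which is possible for large $R$.
\end{itemize}
Put $\rho_1(s)=\rho(s)\rho_0(s/R)$. For $a\in\mathbb C$ with $|a|=1$, define
\[
U_a(\xi)=\rho_1(|\xi|)P(\xi)+10\rho_2(|\xi|)Q_{ia}(\xi).
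\]
This function is supported in $|\xi|\le2R$. On the hyperplane $\xi^\perp$,
\begin{equation}\label{D2U}
D^2U_a(\xi)=M(\rho_1\xi+10\rho_2\,ia)+\pi(\xi)I,\qquad
\pi(\xi)=\frac{\rho_1'P(\xi)+10\rho_2'Q_{ia}(\xi)}{|\xi|}.
\end{equation}
For $|\xi|\le1$ this holds on the whole space, with $\pi=0$. We have $s^2|\rho_1'|\le s\rho$ on
$[1,R]$ and $s^2|\rho_1'|\le10$ on $[R,2R]$. Hence \eqref{size} gives
\begin{equation}\label{pi}
|\pi(\xi)|\le2\ \text{ for all }\xi,\qquad
|\pi(\xi)|\le\tfrac15|\xi|\rho(|\xi|)+\tfrac1{100}\ \text{ for }1\le|\xi|\le R.
\end{equation}

The construction has levels $k=1,2,\dots$. Level $k$ is labelled by
\[
a_k=\exp(i2^{-k})\in\mathbb C,\qquad\eps_k=10^{-4}\,2^{-k}.
\]
For $k\ne l$ the angle between $a_k$ and $a_l$ lies in $[2^{-\min(k,l)-1},\frac12]$. Therefore,
for $\mu\ge0$,
\begin{equation}\label{angles}
|a_k-\mu a_l|\ge100(\eps_k+\mu\eps_l)\quad(k\ne l),\qquad|a_k+\mu|\ge0.96\,(1+\mu).
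\end{equation}

Each level also carries the following data, which will be chosen in Subsection \ref{s44}. We
drop the index $k$ when only one level is involved. There are smooth periodic functions
$\alpha,\psi,\varphi:\R\to[0,1]$, where $\varphi$ has period $1$ and $\varphi(0)=1$, and there are
positive numbers $\kappa,h,N$. We set
\[
r=h/\Gamma(h),\qquad\delta=h/r^2,
\]
and require that
\begin{equation}\label{req}
r\le1,\qquad\delta\le1,\qquad Nr\le1,\qquad
\alpha=1\text{ within distance $h$ of }\supp\psi .
\end{equation}
By concavity and the assumption of Theorem \ref{main}, one of the ratios $\omega_i(h)/h$ tends to
infinity. So $r\to0$ as $h\to0$, and also $\delta=\Gamma(h)^2/h\to0$. According to which term
attains the maximum in \eqref{Gamma}, $\delta$ equals $\omega_1(h)$ or $r\omega_2(h)$. By
\eqref{concave} and $Nr\le1$,
\begin{equation}\label{key}
N\delta\min\{1,s/h\}\le N\omega_1(s)+\omega_2(s),\qquad s\ge0.
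\end{equation}
This inequality is what dictates the form of $\Gamma$.

Fix a smooth $\chi:\R^{21}\to[0,1]$, supported in $|\xi|\le\frac14$ and equal to $1$ on
$|\xi|\le\frac18$. Define the clock and the phase by
\[
\theta(y+z)=Q_j(z),\qquad\Theta(t,\xi)=t/h-\theta(\xi)/\delta .
\]
The building block centred at $x_0$ is, with $\xi=(x-x_0)/r$,
\begin{equation}\label{block}
NQ_a(x)+\eps Nr^2\alpha(t)U_a(\xi)+V(t,x),\qquad
V=\kappa\eps Nh\,\psi(t)\chi(\xi)\varphi(\Theta).
\end{equation}
The last term is a train of pulses with period $h$ in time. In the variables $(t,\xi)$ it is
supported in the compact set
\[
\Sigma=\big\{(t,\xi):t\in[0,1]\cap\supp\psi,\ |\xi|\le\tfrac14,\ \Theta(t,\xi)\in\supp\varphi\big\}.
\]
Introduce the following functions of $(t,\xi)$, which vanish outside $\Sigma$:
\[
\gamma=-\kappa\psi\chi\,\varphi'(\Theta),\qquad e=-\kappa h\psi'\chi\,\varphi(\Theta),\qquad
H=\kappa\delta\psi\,\varphi(\Theta)D^2\chi .
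\]
Then $-\partial_tV=\eps N(\gamma+e)$, and $D^2_xV=\eps N(\gamma D^2\theta+H)$ on
$D\theta(\xi)^\perp$. Note that $D^2\theta=M(j)$ on $\cZ$, that $D^2\theta=0$ on $\cY$, and that
$\cY\subset D\theta(\xi)^\perp$.

Put $\nu(\xi)=D\theta(\xi)$ for $|\xi|\le1$ and $\nu(\xi)=\xi$ otherwise, and
\[
m(t,\xi)=\alpha(t)(\rho_1\xi+10\rho_2\,ia)+\gamma j\in\mathbb O^3 .
\]
Thus $m\perp a$. By \eqref{D2U}, the Hessian of \eqref{block}, restricted to
$\cZ\cap\nu(\xi)^\perp$, equals
\begin{equation}\label{hess}
\mathbf X(t,\xi):=N\big[M(a+\eps m)+\eps(H+\alpha\pi I)\big].
\end{equation}
Finally, consider the metric
\[
\mathbf d\big((t,\xi),(t',\xi')\big)=\min\big\{\delta,\ |\xi-\xi'|+\delta|t-t'|/h\big\}.
\]
Since $h\le\delta\le1$, the functions $e$ and $H$ are bounded by $C\kappa\delta$, their
$\xi$-derivatives by $C\kappa$, and their $t$-derivatives by $C\kappa\delta/h$. Here $C$ depends
only on $\psi$ and $\varphi$. We take $\kappa\le1$ so small, depending only on $\psi$ and
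$\varphi$, that
\begin{equation}\label{small}
|\gamma|+|e|+\|H\|\le10^{-3},\qquad
e\text{ and }H\text{ are }10^{-3}\text{-Lipschitz for }\mathbf d .
\end{equation}
In particular $|m|\le13$.

\subsection{Compatibility}\label{s43}

Suppose data satisfying \eqref{req} and \eqref{small} are given at every level.

\begin{definition}
Let $(t,X,f)$ be a triple and $k\ge1$.
\begin{enumerate}
\item[(a)] It is of \emph{type $0$} if $f=0$ and $\|X/N_0-M(-1)\|_{\cZ\cap\nu^\perp}\le\frac12$
for some $N_0>0$ and some vector $\nu$.
\item[(b)] It is of \emph{type $k^*$} if $f=0$ and $\|X/N_k-M(a_k)\|_\cY\le\eps_k$.
\item[(c)] It is of \emph{type $k$ at $\xi$} if, with the data of level $k$,
\begin{equation}\label{typek}
f=\eps N(\gamma+e)(t,\xi),\qquad
\|X-\mathbf X(t,\xi)\|_{\cZ\cap\nu(\xi)^\perp}\le10^{-3}\eps N\,\mathbf d\big((t,\xi),\Sigma\big),
\end{equation}
and if, in the case $(t,\xi)\in\Sigma$, also
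\begin{equation}\label{active}
\|X/N-M(a+10\eps\,ia)\|_\cY\le\eps .
\end{equation}
In that case the triple is called \emph{active}.
\end{enumerate}
\end{definition}

The Hessian of \eqref{block}, together with $f=-\partial_tV$, is of type $k$ at $\xi$. Indeed,
\eqref{typek} holds with no error, and on $\Sigma$ the left side of \eqref{active} is at most
$\eps(\|M(\xi)\|+\|H\|)\le\eps$.

\begin{lemma}\label{compatible}
Any two triples of these types are compatible, in either order.
\end{lemma}

\begin{proof}
If neither triple is active, then $f=f'=0$ and there is nothing to prove. In Cases 1--3 we let
$(t,X,f)$ be active of type $k$ at $\xi$, and verify the symmetric condition \eqref{sep}. When
Lemma \ref{cubic}(i) is used, $S$ is the intersection of $\cZ$ with the two subspaces $\nu^\perp$
attached to the triples. By \eqref{pi} and \eqref{small}, any triple of type $l\ge1$ satisfies
\begin{equation}\label{rough}
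|f|\le10^{-3}\eps_lN_l,\qquad
\|X/N_l-M(a_l+\eps_lm)\|_{\cZ\cap\nu^\perp}\le3\eps_l .
\end{equation}

\textbf{Case 1.} The second triple is of type $l^*$. Put $\mu'=\mu N_l/N_k$. By \eqref{active}
and Lemma \ref{cubic}(ii),
\[
\ind(X-\mu X')/N_k\ge|a_k+10\eps_k\,ia_k-\mu'a_l|-\eps_k-\mu'\eps_l .
\]
For $l\ne k$, the right side is at least $\eps_k$ by \eqref{angles}. For $l=k$, it is at least
$(|1-\mu'|+10\eps_k)/\sqrt2-2\eps_k-\eps_k|1-\mu'|\ge\eps_k$. Since $f'=0$, \eqref{sep} follows.

\textbf{Case 2.} The second triple is of type $l\ne k$, with $l\ge0$. Again put
$\mu'=\mu N_l/N_k$, and use Lemma \ref{cubic}(i), \eqref{angles} and \eqref{rough}. For $l\ge1$,
\[
\ind(X-\mu X')/N_k\ge\Big(\frac{100-13}{\sqrt3}-3\Big)(\eps_k+\mu'\eps_l)
\ge(|f|+\mu|f'|)/N_k .
\]
For $l=0$,
\[
\ind(X-\mu X')/N_k\ge\frac{0.96(1+\mu')-13\eps_k}{\sqrt3}-3\eps_k-\frac{\mu'}2\ge\eps_k .
\]

\textbf{Case 3.} The second triple is of type $k$ at $\xi'$, with $|\xi'|>1$. Primes on $m$,
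$\gamma$, $e$ denote values at $(t',\xi')$. Put $w=a+\eps m$ and $w'=a+\eps m'$. As $m$ and $m'$
are orthogonal to $a$, we have $|w\wedge w'|\ge\eps|m-m'|$, and $|w|,|w'|\le1.01$. Estimating
the distance of each vector from the line through the other gives
$|w-\mu w'|\ge0.99\max\{1,\mu\}\,\eps|m-m'|$. By Lemma \ref{cubic}(i), \eqref{hess} and
\eqref{typek},
\[
\ind(X-\mu X')\ge\eps N\max\{1,\mu\}\big(0.57\,|m-m'|-\alpha(t')|\pi(\xi')|-0.002\big).
\]
Here $m=\xi+10\,ia+\gamma j$ with $|\xi|\le\frac14$. If $\alpha(t')\rho_2(|\xi'|)\le\frac12$, then
$|m-m'|\ge5$, and the last bracket exceeds $0.8$ by \eqref{pi}. Otherwise $|\xi'|<R$ and
$s:=\alpha(t')|\xi'|\rho(|\xi'|)\ge\frac12$. Then $|m-m'|\ge s-\frac14$, and by \eqref{pi} the
bracket is at least
\[
0.57\big(s-\tfrac14\big)-0.2s-0.012\ge0.03 .
\]
In view of \eqref{rough}, this proves \eqref{sep}.

\textbf{Case 4.} Both triples are of type $k$, at points with $|\xi|,|\xi'|\le1$, and at least one
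of them is active. Here the time dependence of the game is needed, and we verify \eqref{comp}
directly. Put $\Delta=\delta\min\{1,|t-t'|/h\}$, and let $\mathbf d$ be the distance between
$(t,\xi)$ and $(t',\xi')$. We claim that
\begin{equation}\label{dbound}
\mathbf d\le|m-m'|+\Delta .
\end{equation}
If $|t-t'|\ge h$, then $\mathbf d\le\delta=\Delta$. If $|t-t'|<h$, then $\alpha(t)=\alpha(t')=1$ by
\eqref{req}, so $|m-m'|\ge|\xi-\xi'|$. This proves \eqref{dbound}.

With $w,w'$ as in Case 3,
\[
\frac{|w-\mu w'|}{\sqrt3}\ge\frac{|1-\mu|+\eps|m-\mu m'|}{\sqrt6}
\ge0.4\big(|1-\mu|+\eps|m-m'|\big).
\]
Both values of $\pi$ are zero. The error allowed in \eqref{typek} is zero for the active triple,
and at most $10^{-3}\eps N\mathbf d$ for the other. Hence, by \eqref{small},
\[
\|(X-\mu X')/N-M(w-\mu w')\|_S\le\eps\big(0.002\,\mathbf d+|1-\mu|\big).
\]
Lemma \ref{cubic}(i) and \eqref{dbound} now give, for every $\mu>0$,
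\begin{equation}\label{lower}
\lambda_+(X-\mu X')\ge N\Big(\tfrac13|1-\mu|+\tfrac13\eps|m-m'|-0.002\,\eps\Delta\Big).
\end{equation}
On the other hand, $|\gamma-\gamma'|\le|m-m'|$. So \eqref{small} and \eqref{dbound} yield
\begin{equation}\label{fdiff}
f-\mu f'\le\eps N\big(2|m-m'|+0.001\,\Delta+|1-\mu|\big).
\end{equation}
Put $q=|1-\mu|+|1-\mu(1+\bar\omega_1)|$. Apply \eqref{lower} to $\mu$ and to
$\mu(1+\bar\omega_1)$, and subtract \eqref{fdiff}:
\[
6\lambda_+(X-\mu X')+6\lambda_+\big(X-\mu(1+\bar\omega_1)X'\big)-(f-\mu f')\ge Nq-\eps N\Delta .
\]
We have $\Delta\le1$, $|1-\mu|\le q$ and $\mu\bar\omega_1\le q$. Therefore \eqref{key} gives
\[
N\Delta\le N|1-\mu|+\mu N\Delta\le Nq+\mu(N\bar\omega_1+\bar\omega_2)\le2Nq+\mu\bar\omega_2 .
\]
Since $\eps\le\frac12$, we get $Nq-\eps N\Delta\ge-\mu\bar\omega_2$, which is \eqref{comp}.
\end{proof}

\subsection{Construction of the value function}\label{s44}

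\begin{proof}[Proof of Theorem \ref{main}]
Start from
\[
W_0(t,x)=\Phi(x):=-\rho(|x|/5)\,Q_1(x),\qquad f_0=g_0=0,\qquad G_0=(0,1)^{22}.
\]
The function $\Phi$ is smooth and Lipschitz. By the computation leading to \eqref{D2U}, every
triple $(t,D^2\Phi(x),0)$ is of type $0$, with $\nu=x$ and $N_0=\rho(|x|/5)$. On $G_0$ we have
$|x|<5$, so $D^2W_0=M(-1)$ there.

We construct inductively the data of level $k$, open sets $G_k\subset G_{k-1}$, and smooth
functions $W_k,f_k,g_k$ on $[0,1]\times\R^{21}$. These functions agree with $W_0,f_0,g_0$ outside
a compact subset of $G_0$, and have the following properties.
\begin{enumerate}
\item[(A)] $\partial_tW_k+f_k+g_k=0$, and every triple $(t,D^2W_k(t,x),f_k(t,x))$ is of type $0$,
$l$ or $l^*$ with $l\le k$.
\item[(B)] $f_k=0$ on $G_k$. For $k\ge1$ there is a continuous function $\xi$ on $G_k$ such that
$(t,\xi)\notin\Sigma_k$ and $D^2W_k=\mathbf X_k(t,\xi)$ on $\cZ\cap\nu(\xi)^\perp$.
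\item[(C)] $|G_{k-1}\setminus G_k|\le2^{-k}\eta$ for $k\ge1$.
\end{enumerate}
Suppose level $k-1$ is complete, and write $a=a_k$, $\eps=\eps_k$.

\textbf{Step 1. The order of the choices.} Choose a compact set $\mathcal K\subset G_{k-1}$ and
functions $\zeta_1,\zeta_2\in C_c^\infty(G_{k-1})$, with $\zeta_2=1$ near $\mathcal K$ and
$\zeta_1=1$ near $\supp\zeta_2$. Choose $\beta_1,\beta_2\in C_c^\infty((-\frac12,\frac12))$ with
$\beta_1=1$ near $\supp\beta_2$. On a vector, $\beta_i$ means the product over the coordinates.

Choose an integer $J$ with $2/J<\dist(\mathcal K,\{\zeta_2\ne1\})$. Let $\alpha$ and $\psi$ have
period $1/J$, with $\alpha=0$ near $J^{-1}\mathbb Z$ and $\alpha=1$ near $\supp\psi$. With
$\eta'=2^{-k}\eta/100$, we arrange that
\begin{itemize}
\item $|G_{k-1}\setminus\mathcal K|<\eta'$, and $\beta_2=1$ on an interval of length greater than
$1-\eta'$;
\item $\psi=1$ on an interval of length greater than $(1-\eta')/J$;
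\item $\varphi$ is supported, modulo $1$, in an interval of length less than $\eta'$.
\end{itemize}
Next choose $\kappa$ as required for \eqref{small}. After that we choose a large number $L$, then
a small number $\iota\in(0,1]$, and finally a small $h$. We set $N=\iota/r$. Thus $N\to\infty$ as
$h\to0$, and \eqref{req} holds for small $h$. Below, $C$ does not depend on $L,\iota,h$, and $C_L$
does not depend on $\iota,h$. We always assume $L^2r\le1$.

\textbf{Step 2. Raising the Hessian to $NM(a)$.} Tile $\R^{21}$ by boxes with side $L^2r$ in the
$y$-directions and side $Lr$ in the $z$-directions. Let $\bar x=\bar y+\bar z$ be the centre of the
box containing $x$. Define
\begin{align*}
S_1&=N\zeta_1\,\beta_1\Big(\frac{y-\bar y}{L^2r}\Big)Q_a(y-\bar y),\qquad
\zeta=\zeta_2\,\beta_2\Big(\frac{y-\bar y}{L^2r}\Big)\beta_2\Big(\frac{z-\bar z}{Lr}\Big),\\
S_2&=\zeta\,\big[N\big(Q_a(x-\bar x)-Q_a(y-\bar y)\big)-\mathcal R\big],
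\end{align*}
where $\mathcal R=W_{k-1}(t,x)-W_{k-1}(t,\bar x)-\langle DW_{k-1}(t,\bar x),x-\bar x\rangle$.
Both $S_1$ and $S_2$ are smooth. Put $\widehat W=W_{k-1}+S_1+S_2$. We determine the types of the
triples $(t,D^2\widehat W,f_{k-1})$.

Outside $\supp\zeta_1$ nothing has changed. On $\supp\zeta_1\setminus\supp\zeta$ only $S_1$ has
been added. It depends on $z$ only through $\zeta_1$, so
\[
\|D^2S_1\|_\cZ\le CN(L^2r)^2\le C_Lr\to0 .
\]
For $k=1$, the triple therefore remains of type $0$ when $h$ is small. For $k\ge2$, property (B)
and compactness show that $(t,\xi)$ stays at a positive distance from $\Sigma_{k-1}$ on
$\supp\zeta_1$. So for small $h$ the triple remains of type $k-1$.

On $\supp\zeta$ we have $D^2S_1=NM(a)$ on $\cY$. The function $Q_a(x-\bar x)-Q_a(y-\bar y)$ is
affine in $y$. It is bounded by $CL^3r^2$, and its $y$-gradient by $CLr$. Each $y$-derivative of
$\zeta$ costs a factor $C/(L^2r)$. The derivatives of $\mathcal R$ in $x$ of order $l\le2$ are
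bounded by $C(L^2r)^{2-l}$. Hence
\[
\|D^2\widehat W-NM(a)\|_\cY\le CN/L+C\qquad\text{on }\supp\zeta .
\]
For large $L$ and small $h$, these triples are of type $k^*$.

On any open set where $\zeta=1$, the function $\widehat W-NQ_a$ is locally affine in $x$. So
$D^2\widehat W=NM(a)$ there exactly.

\textbf{Step 3. Inserting the blocks.} Let $\Lambda_k=5Rr\,\mathbb Z^{21}$. A \emph{cell} is the
product of an interval $(l/J,(l+1)/J)$, $0\le l<J$, with an open cube of side $5Rr$ centred at
a point $x_0\in\Lambda_k$. Call the cell \emph{admitted} if $\zeta=1$ on it. On each admitted
cell put $\xi=(x-x_0)/r$, let $S_3=\eps Nr^2\alpha(t)U_a(\xi)$, and let $V$ be as in
\eqref{block}. Both functions have compact support in the cell, and we extend them by zero. Set
\[
W_k=\widehat W+S_3+V,\qquad f_k=f_{k-1}-\partial_tV,\qquad
g_k=g_{k-1}-\partial_t(S_1+S_2+S_3).
\]
On an admitted cell, $f_{k-1}=0$ and $W_k$ has the Hessian of \eqref{block}, so the triples are
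of type $k$. Together with Step 2, this proves (A).

Let $G_k$ consist of the points of admitted cells for which $(t,\xi)\notin\Sigma_k$ and
$[t,t+h]$ lies in the interior of $\{\psi=1\}$. This set is open, and (B) holds.

Apart from the boundaries of the cells, a point of $G_{k-1}$ can fail to be in $G_k$ for only
four reasons. It may lie outside $\mathcal K$; the product of the two factors $\beta_2$ in $\zeta$
may differ from $1$ somewhere on its cube; the condition on $\psi$ may fail; or
$\Theta\in\supp\varphi$. Here we used that $\zeta_2=1$ on every cell that meets $\mathcal K$,
once $r$ is small. For large $L$ and small $h$, the four sets have measure at most $\eta'$,
$22\eta'$, $2\eta'$ and $2\eta'$. This proves (C).

\textbf{Step 4. Size of the correction and of the pulses.} For $i=1,2,3$ and $l=0,1,2$,
\[
|\partial_t^lS_i|\le C_Lr,\qquad|D\partial_t^lS_i|\le C_L(\iota+r).
\]
Also $|DV|\le CN(h/r+r)\le C\iota$. The height of the pulses is
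\[
A_k:=\kappa\eps Nh=\kappa\eps\iota\,\Gamma(h).
\]
For fixed $\iota$ and $h\to0$, we have $A_k\to0$, $A_k/h\to\infty$ and $A_k/\varpi(h)\to\infty$.
So we may choose $\iota$, and then $h=h_k\le2^{-k}$, such that
\begin{gather}
\sup|D(W_k-W_{k-1})|+\|g_k-g_{k-1}\|_{C^1}\le2^{-k},\label{c1}\\
\sup|W_k-W_{k-1}|\le2^{-k-3}\min\{1,A_1,\dots,A_{k-1}\},\qquad A_k\ge2k\,\varpi(h_k).\label{c2}
\end{gather}

Let $O_k=\{(t,x):\dist(x,\Lambda_k)\le r/8\}$, and take $(t,x)\in G_k\cap O_k$. Then $V(t,x)=0$.
For some $s\in(0,h_k]$ the phase $\Theta(t+s,\xi)$ is an integer, and then $V(t+s,x)=A_k$. The
function $W_k-V$ is Lipschitz in $t$ with a constant $C_L$. Hence, for small $h$,
\begin{equation}\label{osc}
\max_{0\le s\le h_k}|W_k(t+s,x)-W_k(t,x)|\ge\tfrac34A_k,\qquad(t,x)\in G_k\cap O_k .
\end{equation}

As $h\to0$, the indicator of $O_k$ converges weakly-$*$ in $L^\infty$ to a constant
$\vartheta\in(0,1)$ that depends only on $R$. For $1\le l\le k+1$, put
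$D_{l,k}=G_k\setminus(O_l\cup\dots\cup O_k)$, where the union is empty if $l=k+1$. The sets
$D_{l,k-1}$ are already fixed, and $D_{l,k}\subset D_{l,k-1}\setminus O_k$. So we may also require
\begin{equation}\label{mix}
|D_{l,k}|\le(1-\vartheta)|D_{l,k-1}|+2^{-k},\qquad1\le l\le k .
\end{equation}
This completes the induction.

\textbf{Step 5. The game.} Let $\mathcal J$ be the set of all triples $(t,D^2W_k(t,x),f_k(t,x))$,
$k\ge0$. By (A) and Lemma \ref{compatible}, Lemma \ref{realize} applies to $\mathcal J$. It gives
$\mathbb U,\mathbb V,\sigma,c$ and one continuous Hamiltonian $F$ such that
\[
\partial_tW_k+F(t,D^2W_k)+g_k=0\qquad\text{for every }k,
\]
in the classical sense. By \eqref{c1} and \eqref{c2}, $g_k$ converges in the $C^1$ norm to a
function $g_\infty$. Moreover, $W_k$ converges uniformly to a continuous function $W$ that is
Lipschitz in $x$ and equals $\Phi$ at $t=1$.

Viscosity solutions are stable under uniform convergence \cite{CIL}. Hence $W$ solves
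\eqref{HJBI} with $b=0$ and $g=g_\infty+c$. These data satisfy Hypotheses \ref{H1}--\ref{H3} and
assertion (i). By Proposition \ref{known}(iii), $W$ is the lower value function of the game.

\textbf{Step 6. The exceptional set.} By (C), the set $G=\bigcap_kG_k$ has measure at least
$1-\eta$. By \eqref{mix}, $|D_{l,k}|\to0$ as $k\to\infty$ for each $l$. So almost every
$(t,x)\in G$ lies in $O_k$ for infinitely many $k$. By \eqref{c2}, $\sup|W-W_k|\le A_k/8$. For
each such $k$, \eqref{osc} therefore gives $s\in(0,h_k]$ with
\[
|W(t+s,x)-W(t,x)|\ge\tfrac12A_k\ge k\,\varpi(h_k)\ge k\,\varpi(s).
\]
Since $h_k\to0$, assertion (ii) follows.
\end{proof}

\begin{cor}\label{iff}
For moduli $\omega_1,\omega_2$, the following are equivalent. In \emph{(b)--(d)}, $W$ ranges over
the lower value functions of all games satisfying Hypotheses \ref{H1}--\ref{H3} with these
moduli, in any fixed dimension $n\ge21$.
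\begin{enumerate}
\item[(a)] $\omega_1(h)+\omega_2(h)=O(h)$ as $h\downarrow0$.
\item[(b)] Every $W$ is Lipschitz in $t$ on compact subsets of $[0,T)\times\R^n$.
\item[(c)] For every $W$, the distribution $\partial_tW$ is a Radon measure on $(0,T)\times\R^n$.
\item[(d)] Every $W$ is differentiable in $t$ almost everywhere.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{upper} shows that (a) implies (b), and (b) implies (c). If (c) holds, then
$W(\cdot,x)$ has locally bounded variation for almost every $x$, which gives (d). If (a) fails,
then $(\omega_1(h)+\omega_2(h))/h\to\infty$ by concavity, and $h=o(\Gamma(h))$. Theorem \ref{main}
with $\varpi(h)=h$ shows that (d) fails.
\end{proof}

\section{Examples}\label{s5}

\begin{example}[H\"older coefficients]
Let $\omega_1(h)=h^{\gamma_1}$ and $\omega_2(h)=h^{\gamma_2}$, where $\gamma_1,\gamma_2\in(0,1]$ are
not both equal to $1$. By Theorem \ref{upper}, $W$ is locally H\"older continuous in $t<T$ with
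exponent
\[
\gamma_*=\min\Big\{\frac{1+\gamma_1}2,\ \frac{2+\gamma_2}3\Big\}.
\]
Apply Theorem \ref{main} with $\varpi(h)=h^{\gamma_*}/(1+|\log h|)$. We obtain a game in dimension
$21$ for which the pointwise H\"older exponent of $W$ in time is exactly $\gamma_*$ on a set of
measure at least $1-\eta$. Letting $\gamma_1\downarrow0$ shows that, under Hypotheses \ref{H1} and
\ref{H2} alone, the classical exponent $\frac12$ cannot be raised, even almost everywhere.
\end{example}

\begin{example}[Autonomous dynamics]
Let $\omega_1=0$ and $\omega_2(h)=h(1+|\log h|)$ for $h\le1$, extended by a constant. Then
$\Gamma(h)=h(1+|\log h|)^{1/3}$. Theorem \ref{main} with $\varpi(h)=h$ gives a game in dimension
$21$ with state equation $dX_s=\sigma(u_s,v_s)\,dB_s$ and a smooth Lipschitz terminal payoff. Its
running payoff is Lipschitz in $x$ and log-Lipschitz in $t$. The lower value has no time derivative
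on a set of measure at least $1-\eta$. In particular, $W(\cdot,x)$ has infinite variation for all
$x$ in a set of measure at least $1-\eta$.
\end{example}

\begin{example}[A non-Lipschitz generator depending on $z$]
Suppose $b$ and $\sigma$ satisfy Hypothesis \ref{H1} and are uniformly Lipschitz in $t$, and $\Phi$
is Lipschitz. With $c$ continuous, let
\[
g=c(u,v)-\operatorname{sgn}(y)|y|^{1/2}-y^3-|z| .
\]
This generator falls under neither alternative of \cite[Proposition 4.1]{WX}. Theorem \ref{upper}
applies with $\omega_1=\omega_2=0$, in every dimension. It gives
$|\partial_tW|\le C_K(T-t)^{-1/2}$ almost everywhere for $|x|\le K$.
\end{example}

\section{Conclusion}\label{s6}

For recursive SDGs under Hypotheses \ref{H1}--\ref{H3}, the lower value has the local time
modulus $h+\Gamma(h)$ before the terminal time, and from dimension $21$ on nothing better holds,
even almost everywhere. The Lipschitz dependence on time assumed in \cite{WX} can therefore not
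be replaced by any weaker concave modulus.

This also bears on the question in \cite{WX} of solving the HJBI equation in a Sobolev sense.
Under Hypotheses \ref{H1} and \ref{H2} alone, the value need not belong to any class in which
$\partial_tW$ is a locally integrable function or a measure. Formulations that place the time
derivative on a test function, such as that of \cite{WWZ}, are not excluded by our result.

Our examples use degenerate controlled noise and two players, and we do not claim that they
satisfy the Isaacs condition. We do not know whether $\Gamma$ remains optimal under that
condition, for one-player problems, or in low dimensions.

\end{document}
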